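\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1.00in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tm}{\tilde m}
\renewcommand{\d}{\mathrm d}
\newcommand{\D}{\mathrm D}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ad}{ad}

\begin{document}

\title{Two Smooth Price Profiles Are Necessary and Sufficient to Guide All Followers of a Stackelberg Game on the Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a deterministic Stackelberg game on the $d$-torus. A leader broadcasts a few time-dependent prices, of unrestricted size, to interacting followers with quadratic control cost.
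We prove that two suitably chosen smooth price profiles let the leader make every follower track any smooth flow to any accuracy.
The same prices work for every number of followers, for all initial states, for every globally optimal response, and in the mean-field limit.
One $C^2$ profile never suffices, and neither does a generic finite family.
A generic pair can still approximate the end map of any flow within a short initial time.
\end{abstract}

\section{Introduction}
In a Stackelberg game a leader commits to a strategy and the followers answer with a best response.
In electricity markets and road tolling the followers are numerous, while the leader has only a handful of prices, which are the same for everybody.
The leader cannot move the followers directly.
It can only change what they pay, and they know the whole price schedule in advance.

Herty, Steffensen and Th\"unen~\cite{HST} proposed a multiscale model of this situation.
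A control $v(t)\in\R^k$ enters the cost of $N$ interacting followers through a moment function $\tm$ of their states.
They derive the mean-field optimality systems formally and compute leader controls for several weights $\beta$ of the leader's control cost.
Behind this model lies a basic question: how much of an arbitrarily large optimizing population can a leader with $k$ prices control?

We answer this question for periodic states and a payment $v(t)\cdot\tm(\xi)$, which is the form of coupling used in the experiments of~\cite{HST}.
We call the vector $\tm$ of price profiles a tariff.
A tariff is \emph{universal} if suitable prices make each follower stay as close as desired to any prescribed smooth flow, uniformly in $N$.
Our main result, Theorem~\ref{Th:Main}, is that the least number of prices in a universal $C^2$ tariff is two.
This holds in every dimension and for every $C^1$ interaction.
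For a leader with a universal tariff and an objective that depends only on time and on the followers' distribution, the hierarchy then costs nothing as $\beta\to0$ and $N\to\infty$, provided the initial distribution has a density.
Table~\ref{Tab} summarizes the results.
They are approximate, and we give no bound on the size of the prices.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Tariff on $\T^d$ & Power of the leader & Theorem\\
\midrule
$(\varphi,|\nabla\varphi|^2)$ with generic smooth $\varphi$ & universal & \ref{Th:Main}(i)\\
three explicit trigonometric polynomials & universal & \ref{Th:Main}(i)\\
any single $C^2$ profile & not universal & \ref{Th:Main}(ii),(iii)\\
$k$ generic smooth profiles, any $k$ & not universal & \ref{Th:Main}(ii),(iii)\\
two generic smooth profiles & any end map, in a short initial time & \ref{Th:Generic}\\
\bottomrule
\end{tabular}
\caption{Overview of the results. Genericity is meant in the sense of Baire category.}\label{Tab}
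\end{table}

Work on Stackelberg games with many followers has mainly characterized equilibria and justified the mean-field limit, see e.g.~\cite{BHWY,Djete,EMP,MB}.
Optimizing populations have been steered to a prescribed distribution in the planning problem~\cite{Porretta} and in~\cite{CGP}.
There the instrument is a terminal cost that may be an arbitrary function of the state.
Finitely many inputs are known to control ensembles of particles that obey a given differential equation~\cite{AL,AS20}.
The closest result is that of Kazandjian, Pozzoli and Sigalotti~\cite{KPS}, who approximately control the Liouville equation of a mechanical system on $\T^d$ with $2d$ trigonometric potentials.
Without interaction, our followers satisfy the same Newton equation.
However, they choose their initial momentum in view of all future prices, and they select a global minimizer among many extremals.
For this reason controls that work on separate time intervals cannot simply be concatenated.

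We therefore work with inequalities for the followers' action.
No convexity or uniqueness is needed, and the zero-variance condition of~\cite{HST} is not used.
Several ingredients have known counterparts.
We follow the saturation strategy of Jurdjevic and Kupka~\cite{JK} and of Agrachev and Sarychev~\cite{AS05}.
The production of $-|\nabla\varphi|^2$ by two opposite impulses was used by Duca and Nersesyan~\cite{DN} for Schr\"odinger equations.
The step particular to optimizing followers is that they replace an oscillating toll by its lower envelope, as in $\Gamma$-convergence.
This step brings the number of prices down to two.
Our obstruction is related to the bad brackets of local controllability~\cite{BM,LM,Sussmann}, but it needs neither small controls nor a short horizon.
The separation of time scales in Theorem~\ref{Th:Generic} is akin to the weighted energy-dissipation principle~\cite{MS}.

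Section~\ref{Sec:2} treats the follower level for given prices.
Section~\ref{Sec:3} contains the game, the main theorem and its proof.
Generic tariffs are the subject of Section~\ref{Sec:4}, and open questions are collected in Section~\ref{Sec:5}.

\section{Single Level Problems}\label{Sec:2}
We first determine which lump-sum tolls can be imitated by prices acting on one isolated follower.
Then we show that a member of an interacting population behaves like an isolated follower, up to an error that can be controlled uniformly in $N$.

Throughout, $d\ge1$, $\T^d=\R^d/2\pi\Z^d$, and $|x-y|$ is the distance on $\T^d$.
The parameters $T,\gamma>0$ are fixed.
A \emph{tariff} with $k$ prices is a map $\tm\in C^2(\T^d;\R^k)$, and we set
\[
\cM=\operatorname{span}\{1,\tm_1,\dots,\tm_k\}.
\]
Paths are $H^1$ curves in $\T^d$.
A set is residual if it contains a countable intersection of open dense sets.
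Residual subsets of $C^\infty$ are dense.

\subsection{Single Follower System}
The action and the length of a path $\xi$ are
\[
A_v(\xi)=\int\Big[\frac\gamma2|\dot\xi|^2+v(t)\cdot\tm(\xi)\Big]\d t,\qquad \ell(\xi)=\int|\dot\xi|\,\d t,
\]
with integrals over the interval on which $\xi$ is defined.

Let $\psi\in C(\T^d)$ and $\eps,\Lambda>0$.
An \emph{$(\eps,\Lambda)$-pulse for $\psi$} is a piecewise constant $v:[0,\tau]\to\R^k$ with $0<\tau\le\eps$ such that, for some constant $c$:
\begin{subequations}
\begin{align}
&A_v(\xi)\ge c+\psi(\xi(0))+\Lambda\,\ell(\xi)-\eps &&\text{for every path $\xi$ on $[0,\tau]$},\label{Eq:L}\\
&A_v(\eta_x)\le c+\psi(x)+\eps &&\text{for every $x$ and some path $\eta_x$ with $\eta_x(0)=\eta_x(\tau)=x$}.\label{Eq:U}
\end{align}
\end{subequations}
A pulse thus acts like a toll $\psi$ collected at a single instant.
We call $\psi$ \emph{attainable} if it has a pulse for all $\eps,\Lambda>0$.
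We write $\cC$ for the set of attainable tolls and $\cE=\cC\cap(-\cC)$.

\begin{lemma}[Attainable Tolls]\label{Lem:Tolls}
For every tariff the following holds.
\begin{enumerate}
\item[a)] $\cC$ is a convex cone containing $\cM$. Hence $\cE$ is a linear space containing $\cM$.
\item[b)] Let $\psi\in C(\T^d)$. Suppose that for every $\rho>0$ there is $f\in\cC$ with
\begin{equation}\label{Eq:Env}
f(x)>\psi(x)-\rho\quad\text{and}\quad\min_{|y-x|\le\rho}f(y)<\psi(x)+\rho\qquad\text{for all }x\in\T^d.
\end{equation}
Then $\psi\in\cC$. In particular, $\cC$ is closed under uniform limits.
\item[c)] If $\varphi\in\cE\cap C^2$, then $-|\nabla\varphi|^2\in\cC$.
\item[d)] If $\varphi,f\in\cE\cap C^2$ and $|\nabla\varphi|^2\in\cC$, then $\nabla\varphi\cdot\nabla f\in\cE$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Complete Tariffs]\label{Lem:Complete}
Every continuous function is attainable for the following tariffs:
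\begin{enumerate}
\item[a)] $\tm=(\varphi,|\nabla\varphi|^2)$, where $\varphi$ belongs to a residual subset of $C^\infty(\T^d)$ that depends only on $d$;
\item[b)] $\displaystyle \tm(x)=\Big(\sum_{j=1}^d j\cos x_j,\ \sum_{j=1}^d j\sin x_j,\ \prod_{j=1}^d\cos x_j\Big)$.
\end{enumerate}
\end{lemma}
For $d=1$ the tariff in b) reduces to the pair $(\cos x,\sin x)$.
The two lemmas are proved in Sections~\ref{Sec:2.3} and~\ref{Sec:2.4}.

\subsection{Interacting Follower System}
Let $F\in C^1(\T^d)$ and $p\in C^1(\T^d\times\T^d;\R^d)$.
For prices $v\in L^2(0,T;\R^k)$, the followers solve
\begin{align}\label{Eq:Foll}
\begin{split}
\min_{w}&~\frac1N\sum_{i=1}^N\int_0^T\Big[v\cdot\tm(\xi_i)+F(\xi_i)+\frac\gamma2|w_i|^2\Big]\d t\\
\text{s.t.}&~\dot\xi_i=\frac1N\sum_{j=1}^Np(\xi_i,\xi_j)+w_i,\qquad \xi_i(0)=\xi_{i,0},\qquad i=1,\dots,N.
\end{split}
\end{align}
Here $p$ is the periodic counterpart of the interaction $P(\xi_i,\xi_j)(\xi_j-\xi_i)$ in~\cite{HST}.
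The cost $-\frac12|\tm(\xi)-v|^2$ used there corresponds to $F=-\frac12|\tm|^2$, up to a term that the followers cannot influence.
Their particular moment $\tm(\xi)=\xi$ is not periodic and is not covered here.

To treat all population sizes at once, let $Q$ be a probability measure on paths with finite mean kinetic energy.
Denote its time marginals by $Q_t$ and its expectation by $\E_Q$, and set
\[
\mathcal J_v(Q)=\E_Q\int_0^T\Big[v\cdot\tm(\xi)+F(\xi)+\frac\gamma2\big|\dot\xi-B[Q_t](\xi)\big|^2\Big]\d t,\qquad B[\mu](x)=\int p(x,y)\,\d\mu(y).
\]
A \emph{response} to $v$ is a global minimizer of $\mathcal J_v$ in one of two classes:
\begin{itemize}
\item the empirical measures of $N$ paths with given initial points, which is problem~\eqref{Eq:Foll};
\item all $Q$ with a given initial distribution $Q_0$, which is the mean-field problem, denoted by $N=\infty$.
\end{itemize}
Responses exist, because $\mathcal J_v$ is narrowly lower semicontinuous with tight sublevel sets.
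They need not be unique.
By the superposition principle~\cite[Theorem 8.2.1]{AGS} and Jensen's inequality, the mean-field problem is equivalent to the one in~\cite{HST}, which is written with the constraint $\partial_tg+\operatorname{div}(g(B[g]+w))=0$.

In the next lemma a superscript $s$ means that the integral is restricted to $[s,T]$.

\begin{lemma}[Individual Deviations]\label{Lem:Dev}
There is a constant $K\ge1$, depending only on $\gamma$, $T$ and upper bounds for $\|F\|_\infty$ and $\|p\|_\infty$, with the following property.
Let $Q$ be a response to $v$ and $s\in[0,T)$.
Let $\xi\mapsto\hat\xi$ be a Borel map such that $\hat\xi=\xi$ on $[0,s]$ and the kinetic energy of $\hat\xi$ on $[s,T]$ is bounded.
Then for $Q$-almost every $\xi$:
\begin{equation}\label{Eq:Dev}
A^s_v(\xi)\le A^s_v(\hat\xi)+K\big(1+\ell^s(\xi)+\ell^s(\hat\xi)+\E_Q\ell^s\big).
\end{equation}
\end{lemma}
\begin{proof}
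Let $\Omega$ be a Borel set of paths.
Replace $\xi$ by $\hat\xi$ for $\xi\in\Omega$ and keep all other paths.
The resulting measure $\hat Q$ lies in the same class as $Q$ and has the same cost on $[0,s]$.

On $\Omega$, both before and after the change, the integrand of $\mathcal J_v$ differs from that of $A_v$ by at most $\gamma\|p\|_\infty$ times the speed, plus $\frac\gamma2\|p\|_\infty^2+\|F\|_\infty$.
Outside $\Omega$ only the drift changes, by at most $2\|p\|_\infty Q(\Omega)$.
The integrand there changes by at most $2\gamma\|p\|_\infty Q(\Omega)(|\dot\xi|+\|p\|_\infty)$.
For a suitable $K$ we obtain
\[
0\le\mathcal J_v(\hat Q)-\mathcal J_v(Q)\le\int_\Omega\Big[A_v^s(\hat\xi)-A_v^s(\xi)+K\big(1+\ell^s(\xi)+\ell^s(\hat\xi)+\E_Q\ell^s\big)\Big]\d Q.
\]
Since $\Omega$ is arbitrary, the last integrand is nonnegative almost everywhere.
\end{proof}

Inequality~\eqref{Eq:Dev} also holds in every open-loop Nash equilibrium in which follower $i$ minimizes only its own term of~\eqref{Eq:Foll}.
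Indeed, a single follower can realize $\hat\xi$ by changing its own control, and the estimate used on $\Omega$ applies.

\subsection{Proof of Lemma~\ref{Lem:Tolls}}\label{Sec:2.3}
A \emph{pause} is an interval on which $v=0$.
During a pause of duration $\delta$, a path of length $\ell$ has action at least
\begin{equation}\label{Eq:Pause}
\frac{\gamma\ell^2}{2\delta}\ge\Lambda\ell-\frac{\Lambda^2\delta}{2\gamma}\qquad\text{for every }\Lambda>0.
\end{equation}
For continuous $\psi$ and $\eps>0$ there is $L=L(\psi,\eps)$ with
\begin{equation}\label{Eq:Mod}
|\psi(x)-\psi(y)|\le\eps+L|x-y|.
\end{equation}
Since $\eps$ is arbitrary, it suffices to construct $(5\eps,\Lambda)$-pulses.
When pulses are concatenated, $c$ denotes the sum of their constants.

\emph{a)} For $\psi=a\cdot\tm$ take $v=a/\tau$ on $[0,\tau]$.
The payment along $\xi$ is at least $\psi(\xi(0))-\|\nabla\psi\|_\infty\ell(\xi)$.
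So~\eqref{Eq:L} follows for small $\tau$ from~\eqref{Eq:Pause} with $\Lambda+\|\nabla\psi\|_\infty$ in place of $\Lambda$.
Constant paths give~\eqref{Eq:U}.
Additive constants in $\psi$ are absorbed in $c$.

For $\lambda>0$, replacing $v$ and $\xi$ by $\lambda^2v(\lambda t)$ and $\xi(\lambda t)$ multiplies the action by $\lambda$ and preserves the length.
Hence $\cC$ is a cone.
An $(\eps,\Lambda+L(\psi_2,\eps))$-pulse for $\psi_1$ followed by an $(\eps,\Lambda)$-pulse for $\psi_2$ is a $(3\eps,\Lambda)$-pulse for $\psi_1+\psi_2$, by~\eqref{Eq:Mod}.

\emph{b)} Let $L=L(\psi,\eps)$.
Choose $\delta\le\eps$ with $(\Lambda+L)^2\delta\le2\gamma\eps$, then $\rho\le\eps$ with $\gamma\rho^2\le\eps\delta$, and then $f$ as in~\eqref{Eq:Env}.
Concatenate a pause of duration $\delta$, an $(\eps,\Lambda)$-pulse for $f$, and a second pause of duration $\delta$.
Let $\ell_1,\ell_2,\ell_3$ be the lengths of a path in these phases.
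Then $f(\xi(\delta))\ge\psi(\xi(0))-2\eps-L\ell_1$, and therefore
\[
A_v(\xi)\ge\big[(\Lambda+L)\ell_1-\eps\big]+\big[c+f(\xi(\delta))+\Lambda\ell_2-\eps\big]+\big[\Lambda\ell_3-\eps\big]\ge c+\psi(\xi(0))+\Lambda\ell(\xi)-5\eps.
\]
For~\eqref{Eq:U}, move at constant speed from $x$ to a point $y$ attaining the minimum in~\eqref{Eq:Env}, follow the loop $\eta_y$, and return.
The action is at most $\gamma\rho^2/\delta+c+f(y)+\eps\le c+\psi(x)+3\eps$.

\emph{c)} Let $M$ bound $|\nabla\varphi|$ and the operator norm of $\D^2\varphi$.
For small $\delta$ put $\lambda=\sqrt{2\gamma/\delta}$ and concatenate:
\begin{enumerate}
\item an $(\eps,\Lambda+\lambda M+2M^2)$-pulse for $\lambda\varphi$;
\item a pause of duration $\delta$;
\item an $(\eps,\Lambda)$-pulse for $-\lambda\varphi$;
\item a pause of duration $\sqrt\delta$.
\end{enumerate}
Let a path have lengths $\ell_1,\dots,\ell_4$ in these phases, and let $x,x',y$ be its positions at the start of the first three.
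Taylor's formula gives
\[
\varphi(y)-\varphi(x)\le M\ell_1+|\nabla\varphi(x')|\ell_2+\tfrac M2\ell_2^2,\qquad |\nabla\varphi(x')|^2\le|\nabla\varphi(x)|^2+2M^2\ell_1.
\]
We use~\eqref{Eq:L} and~\eqref{Eq:Pause}, and then minimize over $\ell_2$.
As $\delta\to0$ we have $\lambda\delta\to0$ and $\lambda^2\delta=2\gamma$.
Hence, uniformly in the path,
\begin{align*}
A_v(\xi)-c-\Lambda\ell(\xi)+2\eps
&\ge2M^2\ell_1+\frac{\gamma-\lambda M\delta}{2\delta}\,\ell_2^2-\big(\lambda|\nabla\varphi(x')|+\Lambda\big)\ell_2-\frac{\Lambda^2\sqrt\delta}{2\gamma}\\
&\ge2M^2\ell_1-\frac{\delta\big(\lambda|\nabla\varphi(x')|+\Lambda\big)^2}{2(\gamma-\lambda M\delta)}-o(1)\ \ge\ -|\nabla\varphi(x)|^2-o(1).
\end{align*}
For~\eqref{Eq:U}, follow the loop at $x$, move straight to $y=x+\lambda\delta\nabla\varphi(x)/\gamma$, follow the loop at $y$, and return.
The two pauses cost $|\nabla\varphi(x)|^2$ and $O(\sqrt\delta)$.
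The two loops cost at most
\[
c+\lambda(\varphi(x)-\varphi(y))+2\eps=c-2|\nabla\varphi(x)|^2+2\eps+O(\sqrt\delta).
\]
For small $\delta$ we have thus obtained a $(3\eps,\Lambda)$-pulse for $-|\nabla\varphi|^2$.

\emph{d)} By a) and c), for every $s>0$ the cone $\cC$ contains
\[
s^{-2}|\nabla\varphi|^2-\big|\nabla(s^{-1}\varphi\mp sf)\big|^2=\pm2\nabla\varphi\cdot\nabla f-s^2|\nabla f|^2.
\]
Let $s\to0$ and apply b).\qed

\subsection{Proof of Lemma~\ref{Lem:Complete}}\label{Sec:2.4}
\emph{a)} Define $G_0(\varphi)=\varphi$ and $G_{j+1}(\varphi)=\nabla\varphi\cdot\nabla G_j(\varphi)$.
For the tariff $(\varphi,|\nabla\varphi|^2)$, Lemma~\ref{Lem:Tolls}\,d) shows that $G_j(\varphi)\in\cE$ for all $j$.
By induction, for $j\ge2$,
\begin{equation}\label{Eq:Top}
G_j(\varphi)=2\,\D^j\varphi[\nabla\varphi,\dots,\nabla\varphi]+R_j(\nabla\varphi,\dots,\D^{j-1}\varphi)
\end{equation}
with a polynomial $R_j$.

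For smooth $\psi$ and $\rho>0$, let $\cO(\psi,\rho)$ be the set of $\varphi\in C^\infty(\T^d)$ such that $f=G_j(\varphi)+c$ satisfies~\eqref{Eq:Env} for some $j\ge2$ and $c\in\R$.
The inequalities in~\eqref{Eq:Env} are strict inequalities between continuous functions on a compact set.
Hence $\cO(\psi,\rho)$ is open.
We show that it is dense.

Every nonempty open subset of $C^\infty(\T^d)$ contains a trigonometric polynomial $\varphi$ with $\partial_1\varphi\not\equiv0$.
For some $j\ge2$ it also contains all smooth functions that are sufficiently close to $\varphi$ in $C^{j-1}$.
The set $\{\partial_1\varphi\ne0\}$ is open and dense.
So it contains a finite set $Z$ such that each $x$ has a point $z\in Z$ with $|x-z|<\rho/2$ and $|\psi(x)-\psi(z)|<\rho/2$.
Take a smooth cutoff $0\le\chi\le1$, supported in $\{\partial_1\varphi\ne0\}$ and equal to one near $Z$.
Choose $c$ such that $h=G_j(\varphi)+c-\psi\ge0$, and put
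\[
\varphi_n=\varphi+n^{-j}\frac{\chi h}{2(\partial_1\varphi)^j}\sin\Big(nx_1-\frac{j\pi}2\Big),\qquad n\in\mathbb N.
\]
Then $\varphi_n\to\varphi$ in $C^{j-1}$.
In $\D^j(\varphi_n-\varphi)$ all terms tend to zero except the one in which every derivative falls on the sine.
By~\eqref{Eq:Top}, uniformly on $\T^d$,
\[
G_j(\varphi_n)+c=\psi+h\,(1+\chi\sin nx_1)+o(1).
\]
The middle term on the right is nonnegative.
For large $n$ it vanishes at some point within distance $2\pi/n$ of each $z\in Z$.
Thus $\varphi_n\in\cO(\psi,\rho)$ for large $n$, which proves density.

Now intersect the sets $\cO(\psi,\rho)$ over rational $\rho>0$ and over a countable family of smooth $\psi$ that is dense in $C(\T^d)$.
For $\varphi$ in this residual set, Lemma~\ref{Lem:Tolls}\,b) gives $\cC=C(\T^d)$.

\emph{b)} The function $|\nabla\tm_1|^2+|\nabla\tm_2|^2$ is constant.
By Lemma~\ref{Lem:Tolls}\,a) and c), both summands therefore lie in $\cC$.
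Let $\mathcal P$ be the complex span of the trigonometric polynomials in $\cE$.
By Lemma~\ref{Lem:Tolls}\,d), it is invariant under the operators
\[
X_1=-\sum_jj\sin x_j\,\partial_j,\qquad X_2=\sum_jj\cos x_j\,\partial_j,
\]
and hence under the complex Lie algebra they generate.
This algebra contains
\[
H=[X_1,X_2]=\sum_jj^2\partial_j\qquad\text{and}\qquad X_2\mp\mathrm iX_1=\sum_jj\,e^{\pm\mathrm ix_j}\partial_j.
\]
The summands $e^{\pm\mathrm ix_j}\partial_j$ are eigenvectors of $[H,\cdot\,]$ with the distinct eigenvalues $\pm\mathrm ij^2$.
So each of them belongs to the algebra, and so does $[e^{-\mathrm ix_j}\partial_j,e^{\mathrm ix_j}\partial_j]=2\mathrm i\,\partial_j$.

Invariance under all $\partial_j$ implies that $\mathcal P$ contains the individual Fourier modes of its elements.
From $\tm_3$ we get $e^{\mathrm in\cdot x}\in\mathcal P$ for all $n\in\{-1,1\}^d$.
The operators $e^{\pm\mathrm ix_j}\partial_j$ change $n_j$ by $\pm1$ whenever $n_j\neq0$.
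Every $n\in\Z^d$ is reached in this way.
Hence $\cE$ contains all real trigonometric polynomials, and Lemma~\ref{Lem:Tolls}\,b) gives the claim.\qed

\section{Stackelberg Game}\label{Sec:3}
We now add the leader, whose problem is
\begin{equation}\label{Eq:Stack}
\inf_v~\int_0^T\Big[J^L(t,Q_t)+\frac\beta2|v|^2\Big]\d t\qquad\text{s.t.}\quad Q\text{ is a response to }v.
\end{equation}
The function $J^L$ is continuous on $[0,T]$ times the space of probability measures on $\T^d$, equipped with the Wasserstein distance $W_1$.
It may for instance depend on the moment $\int\tm\,\d Q_t$, as in~\cite{HST}.
In contrast to~\cite{HST}, the prices enter the leader's cost only through the term weighted by $\beta>0$.

A \emph{flow} is the solution map $\Phi_t:\T^d\to\T^d$, with $\Phi_0=\mathrm{id}$, of a smooth time-dependent vector field on $[0,T]$.
The tariff $\tm$ is \emph{universal} if for every flow $\Phi$ and every $\eps>0$ there is $v\in L^2(0,T;\R^k)$ such that each response $Q$ to $v$, for any $N\le\infty$ and any initial data, satisfies
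\begin{equation}\label{Eq:Track}
\max_{0\le t\le T}\big|\xi(t)-\Phi_t(\xi(0))\big|\le\eps\qquad\text{for $Q$-almost every }\xi.
\end{equation}
For finite $N$ this is a statement about every follower.
The tariff is \emph{balanced} if there are $q\ge1$ nonconstant functions $\varphi_1,\dots,\varphi_q\in\cM$ with
\[
|\nabla\varphi_1|^2+\dots+|\nabla\varphi_q|^2\in\cM.
\]

\begin{theorem}\label{Th:Main}
Let $d\ge1$ and $T,\gamma>0$, and let $F$ and $p$ be of class $C^1$.
\begin{enumerate}
\item[(i)] The tariff $(\varphi,|\nabla\varphi|^2)$ is universal for all $\varphi$ in a residual subset of $C^\infty(\T^d)$. So is the trigonometric tariff of Lemma~\ref{Lem:Complete}\,b). The prices can be chosen piecewise constant, and they depend on $F$ and $p$ only through upper bounds for $\|F\|_\infty$ and $\|p\|_\infty$.
\item[(ii)] A $C^2$ tariff that is not balanced is not universal. More precisely, there are $N<\infty$, an open ball $U\subset(\T^d)^N$ and a constant $C$ such that, for all $v\in L^2$, every solution $y=(\xi_1,\dots,\xi_N)$ of~\eqref{Eq:Foll} that stays in $U$ satisfies
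\begin{equation}\label{Eq:Speed}
\int_t^T|\dot y|^2\,\d s\le\frac Ct\qquad\text{for }0<t\le T.
\end{equation}
\item[(iii)] No $C^2$ tariff with one price is balanced. For every $k$, the tariffs that are not balanced contain an open dense subset of $C^\infty(\T^d;\R^k)$.
\end{enumerate}
In particular, the least number of prices in a universal $C^2$ tariff is two.
\end{theorem}

The balance condition has a simple meaning.
By Lemma~\ref{Lem:Tolls}\,c), a follower earns a profit proportional to $|\nabla\varphi|^2$ from a rapid fluctuation of the price of $\varphi$.
This profit has a fixed sign.
If the tariff is balanced, the leader can charge it back and keep the finer effects of the fluctuation.
Otherwise~\eqref{Eq:Speed} is a speed limit that no size of prices can overcome.

The theorem determines the value of the game when prices are cheap for the leader.
Let $V_N^\beta$ be the value of~\eqref{Eq:Stack}, where the response is selected either in the leader's favor or against the leader.

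\begin{corollary}[Distributions and Values]\label{Cor}
Let $\tm$ be universal and let $g_0$ be a probability density on $\T^d$.
\begin{enumerate}
\item[a)] Let $(\nu_t)_{t\in[0,T]}$ be a $W_1$-continuous curve of probability measures with $\nu_0=g_0$, and let $\eps>0$. There are $v$ and $\delta>0$ such that every response with $W_1(Q_0,g_0)\le\delta$ satisfies $\max_tW_1(Q_t,\nu_t)\le\eps$.
\item[b)] Suppose the initial empirical measures converge to $g_0$, and $Q_0=g_0$ for $N=\infty$. Then for both selection rules
\[
\lim_{\beta\to0,\ N\to\infty}V_N^\beta=\lim_{\beta\to0}V_\infty^\beta=\int_0^T\min_\mu J^L(t,\mu)\,\d t.
\]
\end{enumerate}
\end{corollary}
The last quantity is the cost of a leader who could place the followers at will.

\subsection{Proof of Theorem~\ref{Th:Main}}
Steps 1--3 prove (i), Steps 4 and 5 prove (ii), and Step 6 proves (iii).

\emph{Step 1. Construction of the prices.}
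By Lemma~\ref{Lem:Complete} every continuous toll is attainable.
Let $C_0\ge1$ be a Lipschitz constant of $\Phi_t(x)$ in $t$ and in $x$.
Let $\rho\in(0,T)$, and let $Z$ be a finite set, with at least two points, that has a point within distance $\rho$ of each point of $\T^d$.
The curves $\Phi_t(z)$, $z\in Z$, will serve as lanes.
Their separation is
\[
r=\min\big\{|\Phi_t(z)-\Phi_t(z')|:\ t\in[0,T],\ z,z'\in Z,\ z\ne z'\big\}>0.
\]
Let $h=(T-\rho)/n$ and $t_j=\rho+jh$.
The parameters $\rho$ and $n$ are chosen in Step 3.
At each time $t_j$, $0\le j<n$, start an $(h/2,\,K+1/h)$-pulse for the toll
\[
\psi_j=\frac1h\dist\big(\cdot\,,\Phi_{t_j}(Z)\big),
\]
with $K$ from Lemma~\ref{Lem:Dev}.
On the set $I$ of remaining times put $v=0$.
Let $c$ be the sum of the constants of these pulses.

\emph{Step 2. An energy bound.}
Define
\[
S(\xi)=\int_I|\dot\xi|^2\,\d t+\frac1h\int_{[0,T]\setminus I}|\dot\xi|\,\d t+\sum_{j=0}^{n-1}\psi_j(\xi(t_j)).
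\]
On the pulses we use~\eqref{Eq:L}, and on $I$ we use $K|\dot\xi|\le\frac\gamma4|\dot\xi|^2+K^2/\gamma$.
This gives
\begin{equation}\label{Eq:Lower}
A_v(\xi)-K\ell(\xi)\ge c+\min\{1,\gamma/4\}\,S(\xi)-\frac{K^2T}\gamma-\frac T2.
\end{equation}

To construct a deviation $\hat\xi$, pick in a Borel way $z\in Z$ with $|z-\xi(0)|\le\rho$.
During the $j$-th pulse, $\hat\xi$ follows the loop from~\eqref{Eq:U} at $\Phi_{t_j}(z)$.
During each pause it moves at constant speed to the next of the points $\Phi_{t_0}(z),\dots,\Phi_{t_n}(z)$.
The first pause lasts $\rho$ and the others at least $h/2$, so the speed on $I$ is at most $2C_0$.
The tolls vanish at the base points of the loops.
Comparing~\eqref{Eq:L} with~\eqref{Eq:U} shows that each loop has length at most $h/K$.
Hence
\begin{equation}\label{Eq:Upper}
A_v(\hat\xi)+K\ell(\hat\xi)\le c+\frac{3T}2+(2\gamma C_0^2+2KC_0)T.
\end{equation}

Let $Q$ be a response.
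Lemma~\ref{Lem:Dev} with $s=0$, together with~\eqref{Eq:Lower} and~\eqref{Eq:Upper}, gives
\[
S\le R_Q:=C_1(1+\E_Q\ell)\qquad Q\text{-almost everywhere},
\]
where $C_1$ depends only on $\gamma,T,K,C_0$.
Since $\ell\le\sqrt{TS}+hS$, the finite number $R_Q$ satisfies $R_Q\le C_1(1+\sqrt{TR_Q}+hR_Q)$.
For $h\le1/(2C_1)$ we conclude that $S\le R$ almost everywhere.
The constant $R$ depends only on $C_1$ and $T$.
It is independent of $\rho$, $Z$, $h$, $N$ and the initial data.

\emph{Step 3. No follower changes lanes.}
Put $\theta(s)=\sqrt{Rs}+(2R+C_0)s$.
First choose $\rho$ with $(1+C_0)\theta(\rho)\le\eps$, and fix $Z$ and $r$.
Then choose $n$ so large that $h\le\min\{\rho,1/(2C_1)\}$ and $2\theta(h)<r$.

Let $S(\xi)\le R$.
Then $|\xi(t)-\xi(s)|\le\sqrt{R|t-s|}+Rh$ for all $s,t$.
Moreover, there are $z_j\in Z$ with $|\xi(t_j)-\Phi_{t_j}(z_j)|\le Rh$.
It follows that
\[
|\xi(t)-\Phi_t(z_j)|\le\theta(h)\quad\text{on }[t_j,t_{j+1}],\qquad|\xi(t)-\Phi_t(z_0)|\le\theta(\rho)\quad\text{on }[0,t_0].
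\]
At time $t_{j+1}$ the lanes of $z_j$ and $z_{j+1}$ are at distance at most $2\theta(h)<r$.
Hence all $z_j$ equal $z_0$, and $|\xi(t)-\Phi_t(z_0)|\le\theta(\rho)$ on $[0,T]$.
In particular $|\xi(0)-z_0|\le\theta(\rho)$, so that $|\xi(t)-\Phi_t(\xi(0))|\le(1+C_0)\theta(\rho)\le\eps$.
This proves (i).

\emph{Step 4. A monotone field orthogonal to the price forces.}
Let $\tm$ not be balanced.
For $a\in\R^k$ and $y\in(\T^d)^N$ write $M_a(y)=\sum_ia\cdot\tm(y_i)$.
We construct $N$, a ball $U$ with center $y^0$, a vector field $\omega\in C^1(\overline U;\R^{Nd})$ and $\kappa>0$ such that on $U$
\begin{equation}\label{Eq:Omega}
\omega\cdot\nabla M_a=0\quad\text{for all }a\in\R^k,\qquad \D\omega\,u\cdot u\ge2\kappa|u|^2\quad\text{for all }u\in\R^{Nd}.
\end{equation}
If $\tm$ is constant, take $N=1$ and $\omega(y)=y-y^0$.
Otherwise we discard redundant components and assume that $1,\tm_1,\dots,\tm_k$ are linearly independent.

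Let $\mathcal H$ be the convex hull of the functions $|\nabla(a\cdot\tm)|^2$ with $|a|=1$.
Let $\mathcal W\subset C^1(\T^d)$ be the finite-dimensional space spanned by $\mathcal H$ and $\cM$.
The set $\mathcal H$ is compact, and it is disjoint from $\cM$ because the tariff is not balanced.
Hence there is a linear functional $\sigma$ on $\mathcal W$ with $\sigma=0$ on $\cM$ and $\sigma\le-2$ on $\mathcal H$.

The common kernel of the functionals $f\mapsto\partial_jf(x)$ consists of the constants, on which $\sigma$ vanishes.
So $\sigma$ is a finite combination
\[
\sigma(f)=\sum_{i=1}^N\zeta_i\cdot\nabla f(y_i^0).
\]
This defines $N$, $y^0$ and $\zeta\in\R^{Nd}$.
The two properties of $\sigma$ become
\begin{equation}\label{Eq:Sigma}
\zeta\cdot\nabla M_a(y^0)=0,\qquad\zeta\cdot\D^2M_a(y^0)\nabla M_a(y^0)\le-|a|^2.
\end{equation}

In particular $a\mapsto\nabla M_a(y^0)$ is injective.
The orthogonal projection $\pi(y)$ onto $\{\nabla M_a(y):a\in\R^k\}^\perp$ is therefore $C^1$ near $y^0$, and $\pi(y^0)\zeta=\zeta$.
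Let $\Gamma$ be the derivative of $y\mapsto\pi(y)\zeta$ at $y^0$.
Differentiate the identity $\pi(y)\zeta\cdot\nabla M_a(y)=0$ at $y^0$ in the direction $u=\nabla M_a(y^0)$.
With~\eqref{Eq:Sigma} this gives $\Gamma u\cdot u\ge|a|^2$.
Thus the quadratic form of $\Gamma$ is positive definite on $\ker\pi(y^0)$.
Consequently that of $\Gamma+L\pi(y^0)$ is positive definite on $\R^{Nd}$ for large $L$.
This matrix is the derivative at $y^0$ of
\[
\omega(y)=\pi(y)\big(\zeta+L(y-y^0)\big).
\]
Hence~\eqref{Eq:Omega} holds on a small ball.

\emph{Step 5. The speed limit.}
Write the dynamics in~\eqref{Eq:Foll} as $\dot y=B_N(y)+w$, and put $F_N(y)=\sum_iF(y_i)$.
A minimizer satisfies the Euler--Lagrange equation
\[
\gamma\dot w=\nabla M_{v(t)}(y)+\nabla F_N(y)-\gamma\,\D B_N(y)^\top w,\qquad w(T)=0.
\]
If $y$ stays in $U$, the prices drop out of the following identity by~\eqref{Eq:Omega}:
\[
\frac{\d}{\d t}\big(\omega(y)\cdot w\big)=\D\omega\,(B_N+w)\cdot w+\omega\cdot\big(\gamma^{-1}\nabla F_N-\D B_N^\top w\big)\ge\kappa|w|^2-C_2.
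\]
Here $C_2$ is independent of $v$.
Integrating over $[t,T]$ shows that $E(t)=\int_t^T|w|^2\,\d s$ satisfies $E(t)\le C_3(1+|w(t)|)$, again with $C_3$ independent of $v$.

Suppose $E(t)\ge2C_3$.
Since $E$ is nonincreasing, we have $|w|\ge E/(2C_3)$ on $[0,t]$, that is, $(1/E)'\ge1/(4C_3^2)$.
This gives $E(t)\le4C_3^2/t$.
In all cases $E(t)\le2C_3+4C_3^2/t$, and~\eqref{Eq:Speed} follows because $B_N$ is bounded.

Finally, consider the translations $\Phi_t(x)=x+\alpha\sin(nt)(1,0,\dots,0)$.
Here $\alpha\in(0,1)$ is fixed such that $2\alpha\sqrt N$ is less than the radius of $U$.
Suppose $N$ followers start at $y^0$ and satisfy~\eqref{Eq:Track} with $\eps=\alpha/2$.
Then they stay in $U$.
Each of them travels at least $\alpha$ between consecutive extrema of $\sin(nt)$.
By~\eqref{Eq:Speed}, however, its length on $[T/2,T]$ is at most $\sqrt C$.
This is a contradiction for large $n$, which proves (ii).

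\emph{Step 6. Tariffs that are not balanced.}
If a tariff with one price were balanced, then $\tm$ would be nonconstant and $|\nabla\tm|^2=a+b\,\tm$ for some $a,b\in\R$.
Evaluating at a maximum and at a minimum of $\tm$ gives $a=b=0$, a contradiction.

For general $k$, a tariff is not balanced if the $n=1+k+k(k+1)/2$ functions $1$, $\tm_i$ and $\nabla\tm_i\cdot\nabla\tm_j$, $i\le j$, are linearly independent.
Evaluate them at $n$ fixed distinct points.
The resulting determinant is a polynomial in the values and gradients of $\tm$ at these points.
It is not the zero polynomial, because $1$, $a_i$ and $b_i\cdot b_j$, $i\le j$, are linearly independent functions of $(a_i,b_i)_{i\le k}\in(\R\times\R^d)^k$.
Values and gradients at distinct points can be perturbed independently.
So the determinant is nonzero on an open dense set of tariffs.\qed

\medskip
If $p=0$, the failure in (ii) also occurs in the mean-field problem whenever $Q_0$ has full support.
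Almost every path of a response is then optimal on its own, and any $N$ such paths solve~\eqref{Eq:Foll}.
Step 5 applies to $N$ of them that start within $\alpha/2$ of the points $y_i^0$.

\subsection{Proof of Corollary~\ref{Cor}}
\emph{a)} Extend $\nu_t$ by constants outside $[0,T]$ and delay it slightly in time.
Convolve it with a heat kernel in space and with a mollifier in time whose support is smaller than the delay.
For any $\eps'>0$ this yields smooth positive probability densities $\varrho_t$ with $\|\varrho_0-g_0\|_{L^1}\le\eps'$ and $W_1(\varrho_t,\nu_t)\le\eps'$.

Following Moser~\cite{Moser}, solve $-\Delta\phi_t=\partial_t\varrho_t$ and let $\Phi$ be the flow of $\nabla\phi_t/\varrho_t$.
Then $\Phi_t$ transports $\varrho_0$ to $\varrho_t$.
Choose $v$ such that~\eqref{Eq:Track} holds with $\eps'$.
With $C_0$ as in Step 1,
\[
W_1(Q_t,\nu_t)\le\eps'+C_0W_1(Q_0,g_0)+\operatorname{diam}(\T^d)\,\eps'+\eps'.
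\]
Take $\eps'$ small, and then $\delta$ small.

\emph{b)} The integral is a lower bound for every $V_N^\beta$.
Since $J^L$ is uniformly continuous, the integral is approached by the costs of piecewise constant curves of measures.
Linear interpolation on short intervals makes such a curve continuous, with initial value $g_0$, at an arbitrarily small extra cost.
Apply a) to this curve.
The resulting $v$ depends neither on $N$ nor on $\beta$, and it works for every response once $N$ is large.
Its cost $\frac\beta2\|v\|_{L^2}^2$ tends to zero with $\beta$.\qed

\section{Generic Tariffs}\label{Sec:4}
The bound~\eqref{Eq:Speed} degenerates as $t\to0$, and the leader can exploit this.
If the prices decay over well separated time scales, then at each stage all future payments are negligible compared with the present one.
Fully rational followers then behave myopically and descend the gradient of the current payment.

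\begin{theorem}\label{Th:Generic}
Let $F$ and $p$ be of class $C^1$.
For every $\tm$ in a residual subset of $C^\infty(\T^d;\R^2)$ the following holds.
Let $\Phi$ be a flow and $\eps>0$.
For every sufficiently small $\tau>0$ there are piecewise constant prices, vanishing after time $\tau$, such that each response $Q$, for any $N\le\infty$ and any initial data, satisfies
\[
|\xi(\tau)-\Phi_T(\xi(0))|\le\eps\qquad\text{for $Q$-almost every }\xi.
\]
If $F=0$ and $p=0$, the followers remain at rest on $[\tau,T]$.
\end{theorem}

Let $\mathcal G$ be the set of finite compositions of time-one maps of the fields $\nabla(a\cdot\tm)$, $a\in\R^2$.
We need one auxiliary fact about these fields, which is proved in Appendix~\ref{App}.

\begin{lemma}[Gradient Flows]\label{Lem:Group}
For every $\tm$ in a residual subset of $C^\infty(\T^d;\R^2)$, the end map $\Phi_T$ of each flow is a uniform limit of elements of $\mathcal G$.
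\end{lemma}

\subsection{Proof of Theorem~\ref{Th:Generic}}
\emph{Step 1. One stage.}
For $a\in\R^2$ and $x\in\T^d$ consider
\[
I_a(\eta)=\int_0^1\Big[\frac12|\eta'|^2+a\cdot\tm(\eta)\Big]\d s,\qquad\eta(0)=x,
\]
with paths lifted to $\R^d$.
Let $a$ be so small that $\|\D^2(a\cdot\tm)\|_\infty\le\frac12$.
By Poincar\'e's inequality $I_a$ is uniformly convex.
Its minimizer $\eta^*$ depends continuously on $x$ and satisfies
\begin{equation}\label{Eq:Convex}
I_a(\eta)-I_a(\eta^*)\ge\frac14\int_0^1|\eta'-(\eta^*)'|^2\,\d s\ge\frac14|\eta(1)-\eta^*(1)|^2.
\end{equation}
The equation $(\eta^*)''=\nabla(a\cdot\tm)(\eta^*)$ with $(\eta^*)'(1)=0$ shows that, uniformly in $x$,
\begin{equation}\label{Eq:Euler}
\Pi_a(x):=\eta^*(1)=x-\tfrac12\nabla(a\cdot\tm)(x)+O(|a|^2).
\end{equation}

\emph{Step 2. Separation of the stages.}
Fix small vectors $a_1,\dots,a_n$ as in Step 1, and let $\tau<\min\{\frac12,T\}$.
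Put $t_0=0$, $t_j=\tau^{n+1-j}$ and $\tau_j=t_j-t_{j-1}\in[t_j/2,t_j]$.
Define
\[
v=\gamma a_j/\tau_j^2\quad\text{on }[t_{j-1},t_j),\qquad v=0\quad\text{on }[\tau,T].
\]
In this step constants $C$ are independent of $\tau$ and of the response $Q$.

Fix $j$ and let $s=t_{j-1}$.
Let $\eta$ be the piece of $\xi$ on $[s,t_j]$, rescaled to $[0,1]$.
The action of this piece is $\gamma I_{a_j}(\eta)/\tau_j$.
The later prices satisfy $\int_{t_j}^T|v|\,\d t\le C\tau/\tau_j$.
Let $\hat\xi$ follow the rescaled minimizer $\eta^*$ from $\xi(s)$ on $[s,t_j]$ and rest afterwards.
Put $E(\xi)=\tau_j\int_s^T|\dot\xi|^2\,\d t$, so that $\tau_j\ell^s\le\sqrt{T\tau E}$.
Multiplying~\eqref{Eq:Dev} by $\tau_j/\gamma$ gives
\[
I_{a_j}(\eta)-I_{a_j}(\eta^*)+\frac{\tau_j}2\int_{t_j}^T|\dot\xi|^2\,\d t\le C\sqrt\tau\Big(1+\sqrt{E(\xi)}+\sqrt{\E_QE}\Big).
\]
The left side is at least $\frac12E(\xi)-C$.
Taking expectations gives $\E_QE\le C$, and then the inequality itself gives $E\le C$ almost everywhere.
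With~\eqref{Eq:Convex} we obtain
\begin{equation}\label{Eq:Myopic}
\big|\xi(t_j)-\Pi_{a_j}(\xi(t_{j-1}))\big|\le C\tau^{1/4}\qquad\text{for $Q$-almost every }\xi.
\end{equation}

\emph{Step 3. Composition.}
By Lemma~\ref{Lem:Group} choose $g\in\mathcal G$ within $\eps/2$ of $\Phi_T$.
Each factor of $g$ is the time-one map of a field $\nabla(a\cdot\tm)$.
Replace it by $q$ stages with the vector $-2a/q$.
By~\eqref{Eq:Euler} and~\eqref{Eq:Myopic}, the points $\xi(t_j)$ follow the Euler scheme of step $1/q$ for these fields, with local error $O(q^{-2})+C(q)\tau^{1/4}$.
The discrete Gronwall inequality gives
\[
|\xi(\tau)-g(\xi(0))|\le O(1/q)+C(q)\tau^{1/4}.
\]
Choose $q$ large and then $\tau$ small.
If $F=0$ and $p=0$, the cost after time $\tau$ is purely kinetic, so an optimal response does not move.\qed

\section{Outlook}\label{Sec:5}
On the torus, two smooth price profiles give the leader approximate control over the path of every follower, uniformly in the size of the population, and one profile does not.
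The proof of Theorem~\ref{Th:Main}(i) uses optimality only through~\eqref{Eq:Dev}.
It therefore covers open-loop Nash equilibria of competing followers as well.

Several questions remain open.
For $d\ge2$ our universal pairs come from a category argument, and we do not know an explicit or real-analytic one.
We have no rate for the limit $\beta\to0$ in Corollary~\ref{Cor}.
We also do not know whether one generic price suffices for the weaker conclusion of Theorem~\ref{Th:Generic}.
Followers driven by noise, unbounded state spaces and several competing leaders are not treated here.

\appendix
\section{Proof of Lemma~\ref{Lem:Group}}\label{App}
For $\tm=(\varphi,\psi)$ let $\mathfrak g$ be the Lie algebra generated by $\nabla\varphi$ and $\nabla\psi$, with $\ad_XY=[X,Y]=\D Y\,X-\D X\,Y$.
We use the following result on Lie extensions, see~\cite[Theorem 3 of the arXiv version]{AS20}.
On a compact manifold, the time-one map of any element of the Lie algebra generated by smooth fields $X_1,X_2$ is a uniform limit of time-one maps of fields $u_1(t)X_1+u_2(t)X_2$ with bounded controls.
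By density in $L^1$, the controls may be taken piecewise constant.

So the uniform closure $\overline{\mathcal G}$ contains the time-one maps of all elements of $\mathfrak g$.
Suppose that $\mathfrak g$ is uniformly dense in the smooth vector fields.
Then $\overline{\mathcal G}$ contains the time-one map of every smooth field $W$, by Gronwall's inequality with the Lipschitz constant of $W$.
Since $\overline{\mathcal G}$ is closed under composition, discretization in time shows that it contains every $\Phi_T$.

It remains to prove that $\mathfrak g$ is uniformly dense for a residual set of pairs.
Let $\cO(W,\eps)$ be the set of pairs for which some $Y\in\mathfrak g$ satisfies $\|Y-W\|_\infty<\eps$.
This set is open in $C^\infty$.
Countably many $W$ and $\eps$ suffice, so we only have to show that it is dense.

Pairs without a common critical point are dense: make $\varphi$ a Morse function and perturb $\psi$ at its critical points.
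Fix such a pair.
Near each point there are $f\in\{\varphi,\psi\}$ and a basis of $\R^d$ consisting of integer vectors $z$ with $z\cdot\nabla f>0$.
We use a partition of unity by squares and the identity $4a=(a+1)^2-(a-1)^2$.
This writes $W$ as a finite sum of fields $\pm b^2z$, with $b$ smooth and $z\cdot\nabla f>0$ on the support of $b$.
These inequalities persist in an open neighborhood $\mathcal V$ of the pair.
Finite intersections of open dense sets are dense, so it suffices to show that each $\cO(b^2z,\eps')$ is dense in $\mathcal V$.

Take $(\varphi,\psi)\in\mathcal V$ and suppose $f=\varphi$; the other case is symmetric.
Put $X=\nabla\varphi$ and $\vartheta=z\cdot X$.
For an integer $l\ge1$ let
\[
\psi_n=\psi+n^{-l}\,b\,\vartheta^{-l-1/2}\sin(nz\cdot x),\qquad n\in\mathbb N.
\]
Then $\psi_n\to\psi$ in $C^{l-1}$.
Let $s$ be the $(l+1)$-th derivative of the sine.
Collecting the highest powers of $n$ gives
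\begin{align*}
Y_1&:=n^{-1}\ad_X^l\nabla\psi_n=b\,\vartheta^{-1/2}s(nz\cdot x)\,z+r_1,\\
Y_2&:=n^{-2}\ad_X^{l+1}\nabla\psi_n=b\,\vartheta^{1/2}s'(nz\cdot x)\,z+r_2,
\end{align*}
where $r_1,r_2$ are $O(1/n)$ in $C^0$ and $O(1)$ in $C^1$.
Since $ss''-(s')^2=-1$, we obtain
\[
-\frac{[Y_1,Y_2]}{n|z|^2}=b^2z+O(1/n)\qquad\text{uniformly on }\T^d.
\]
Hence $(\varphi,\psi_n)\in\cO(b^2z,\eps')$ for large $n$.
As $l$ is arbitrary, this proves density in $C^\infty$.\qed

\end{document}
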